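\documentclass{article}
\usepackage{fullpage,parskip,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\hy}{\hat y}
\newcommand{\yb}{\hat y_{\mathrm{Bay}}}
\newcommand{\Rr}{R_{\mathrm{rob}}}
\newcommand{\Rs}{R_{\mathrm{std}}}
\newcommand{\Rb}{R_{\mathrm{Bay}}}
\newcommand{\Ha}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dfc}{def}

\title{A universal tradeoff curve in adversarially robust\\ multi-class classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two Gaussian classes, the optimal $\ell_2$ robust classifier and its cost in accuracy are known exactly. We determine both, to leading order in the attack radius $\ep$, for three or more classes with generic smooth densities in any dimension $p\ge2$. The leading effect comes from the points where three classes tie. Near such points, all nearly optimal robust classifiers converge at scale $\sqrt\ep$ to an explicit shape, made of three capillary menisci meeting at $120^\circ$. The optimal robust risk is
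$\Rb+2\ep P-2B(2\ep)^{3/2}+o(\ep^{3/2})$,
where $P$ is the weighted area of the Bayes boundary and $B$ is the integral of a closed-form expression over the triple ties. In units of $B(2\ep)^{3/2}$, the Pareto frontier between excess standard risk and excess robust risk converges to the curve $(\lambda^3,\,2-3\lambda+\lambda^3)$, $0\le\lambda\le1$, whatever the distribution. The lower bound covers all deterministic classifiers. It rests on an explicit global calibration of a curved triple junction.
\end{abstract}

\section{Introduction}

Small perturbations chosen by an adversary can change the predictions of an accurate classifier \cite{szegedy}. The usual remedy is to train against them \cite{madry}. For a classifier $\hy:\R^p\to\{1,\dots,K\}$ and the Euclidean norm $|\cdot|$, this replaces the standard risk by the robust risk:
\[
\Rs(\hy)=\Pr\{\hy(x)\ne y\},\qquad
\Rr(\hy,\ep)=\Pr\{\hy(x')\ne y\text{ for some }x'\text{ with }|x'-x|\le\ep\}.
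\]
Doing so often costs accuracy \cite{tsipras,trades}. To find out how much of that cost is unavoidable, one has to optimize over all classifiers.

Dobriban, Hassani, Hong and Robey \cite{dhhr} asked what the minimizers of the robust risk look like, and how they depend on the data. For two spherical Gaussian classes they found a minimizer and the whole Pareto frontier between the two risks. In that model the boundary stays flat and moves by $O(\ep)$. The tradeoff has order $\ep^2$, and it disappears when the classes are balanced. For three classes they treated collinear means. They observed that for means in general position it is hard even to guess the optimal classifier.

We answer their question to leading order in $\ep$, for any number of classes and without assuming Gaussianity. The mechanism has no two-class counterpart. The adversary charges about $2\ep$ per unit of decision boundary. Where three Bayes boundaries meet at unequal angles, the boundary can be shortened. Doing this within distance $h$ of the junction saves an amount of order $\ep h$ and creates errors of order $h^3$. The two balance at $h\approx\sqrt\ep$, so the junctions outweigh the rest of the boundary. We solve the resulting optimization problem exactly.

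\textbf{Contributions.}
\begin{enumerate}
\item We find the \emph{exact second-order term} of the optimal robust risk. Its coefficient is given in closed form by the triangles that the log-density gradients form at triple ties.
\item We find the \emph{entire limiting Pareto frontier} between standard and robust risk. After division by one scalar, it does not depend on the densities, the proportions, the dimension or the number of classes.
\item We identify the \emph{shape of every nearly optimal classifier} near the triple ties, at each point of the frontier.
\item We solve the underlying planar partition problem for every triangle, by constructing a \emph{global calibration}. We then turn calibrations into lower bounds on the robust risk of arbitrary classifiers.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:plane} solves the planar problem. Section~\ref{sec:main} states and proves the main result, Theorem~\ref{thm:main}.

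\section{Related work}\label{sec:related}

\textbf{Gaussian models.} Optimal robust classifiers for two Gaussian classes appear in \cite{bhagoji,pydi,dhhr,dan}, and the size of the two-class tradeoff is studied in \cite{hosseini}. The lower bounds in \cite{bhagoji,dan} translate each class by at most $\ep$. As noted in \cite{dhhr}, three symmetric classes would require translations of length $2\ep/\sqrt3$, which the adversary cannot make. We also move the classes, but along vector fields, and we constrain only the \emph{differences} between the displacements.

\textbf{Small radii.} For two classes, adversarial training is a perimeter regularization \cite{bgm}. Its first-order limit is found in \cite{bs}, and the motion of the boundary in \cite{gtm}. Convergence to the Bayes classifier in Hausdorff distance is proved in \cite{mm}, with optimal rates in \cite{mms}. The term computed here is absent for two classes.

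\textbf{Many classes.} Multimarginal transport \cite{gjk} and conflict hypergraphs \cite{dai} characterize the optimal risk of randomized multi-class classifiers as the value of a linear program. The deterministic problem of \cite{dhhr}, which we study, is not convex. We know of no published determination of its second-order term, limit shape or Pareto frontier.

\textbf{Calibrations and capillarity.} Paired calibrations are due to Lawlor and Morgan \cite{lm} and Brakke \cite{brakke}; see \cite{ccp} for partition problems with bulk terms. Local constructions at curved triple junctions, based on rotating frames, appear in \cite{fhls}. The meniscus curve is classical \cite{finn}, and the local structure of junctions of three fluids is studied in \cite{bet}. Our addition is a calibration on the whole plane for every triple of linear potentials in general position.

\section{Notations and preliminaries}\label{sec:prelim}

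Let $K\ge3$ and $p\ge2$. Class $i$ has proportion $\pi_i>0$ and density $p_i>0$. Put
\[
f_i=\pi_ip_i,\qquad \ell_i=\log f_i,\qquad f=\max_i f_i,\qquad h=\sqrt{2\ep}.
\]
Classifiers are Borel maps. The Bayes classifier $\yb$ picks a maximizer of $f_i(x)$ and has standard risk $\Rb$. We write $\Rr^*(\ep)=\inf_{\hy}\Rr(\hy,\ep)$. Let $S_i^\ep$ be the set of points whose closed $\ep$-ball is entirely labeled $i$ by $\hy$. Its complement is analytic, so it is Lebesgue measurable. Then
\begin{equation}\label{eq:risks}
\Rr(\hy,\ep)=1-\sum_i\int_{S_i^\ep}f_i,\qquad \Rs(\hy)-\Rb=\int (f-f_{\hy}).
\end{equation}

Let $\Sigma_{ij}$ be the set where the maximizing classes are exactly $i$ and $j$. Let $J$ be the set where there are at least three of them, and $J^\circ$ the set where there are exactly three. Write $\nu_{ij}=\nabla(\ell_i-\ell_j)/|\nabla(\ell_i-\ell_j)|$, and let $\Ha^k$ denote Hausdorff measure.

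\begin{assumption}[Regular model]\label{ass}\leavevmode
\begin{enumerate}
\item[(A1)] Each $\ell_i$ is $C^2$, each $\nabla^2\ell_i$ grows at most polynomially, and $f$ decays faster than every power of $|x|$.
\item[(A2)] There is a function $\omega(x)=c(1+|x|^2)^{-N}$, $c>0$, with the following property. Let $m\in\{1,2\}$, and let distinct classes $i_0,\dots,i_m$ all satisfy $\ell_{i_k}(x)\ge\log f(x)-\omega(x)$. Then the $m\times p$ matrix with rows $\nabla(\ell_{i_k}-\ell_{i_0})(x)$ has least singular value at least $\omega(x)$.
\item[(A3)] $\Ha^{p-2}(J\setminus J^\circ)=0$.
\end{enumerate}
\end{assumption}

The last two conditions say that ties are nondegenerate. They hold generically, as we prove in Appendix~\ref{app}.

\begin{proposition}[Generic models are regular]\label{prop:generic}
Suppose that (A1) holds and that each $\log p_i$ is smooth, with every derivative growing at most polynomially. Then (A2) and (A3) hold for almost every vector of class proportions.
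\end{proposition}

For example, each class may be any finite mixture of nondegenerate Gaussians. It may also be any compactly supported distribution, such as a training set, with Gaussian noise added.

\section{Optimal partitions at a triple junction}\label{sec:plane}

Near a triple tie, the three log-densities are approximately linear and their differences depend on only two coordinates. This section solves that model problem.

Let $m_1,m_2,m_3\in\R^2$ be the vertices of a nondegenerate triangle in counterclockwise order, with indices taken modulo $3$. Let $A_k$ be the angle at $m_k$. Let $d_k$ and $\tau_k$ be the length and the outer unit normal of the opposite side. With $\perp$ denoting counterclockwise rotation by $90^\circ$, put
\[
n_k=\tau_k^\perp,\qquad g_i(u)=\ip{m_i}{u},\qquad
\kappa_k(u)=g_{k-1}(u)-g_{k+1}(u)=d_k\ip{n_k}{u}.
\]
The Bayes partition $Y^0(u)=\arg\max_i g_i(u)$ is bounded by the rays $\R_+\tau_k$. Ray $k$ has label $k-1$ on its left and label $k+1$ on its right.

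Call $Y:\R^2\to\{1,2,3\}$ \emph{admissible} if its boundary consists of finitely many piecewise $C^1$ arcs and has the following form outside some disc. It consists of three curves that converge exponentially, with their tangents, to the three rays, and that separate the same labels as the rays do. Define the excess length and the misclassification cost of $Y$ by
\[
L(Y)=\lim_{\Lambda\to\infty}\big(\text{boundary length in }\{|u|<\Lambda\}-3\Lambda\big),\qquad
M(Y)=\int\big(\max_i g_i-g_{Y}\big)\,du .
\]

\subsection{The optimal partition}

Put $\alpha_k^0=(A_{k-1}-A_{k+1})/3$ and
\begin{equation}\label{eq:alpha}
\alpha_k=\alpha_k^0-2\arg\sum_{j=1}^3\sqrt{d_j}\,e^{\mathrm i\alpha_j^0/2},
\end{equation}
using the principal argument. Since $|\alpha^0_k|<\pi/3$, these numbers satisfy
\begin{equation}\label{eq:balance}
|\alpha_k|<\frac{2\pi}3,\qquad \alpha_{k-1}-\alpha_{k+1}=\frac\pi3-A_k,\qquad
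\sum_k\sqrt{d_k}\,\sin\frac{\alpha_k}2=0 .
\end{equation}
The only linear relation among the $\kappa_k$ is $\sum_k\kappa_k=0$. So there is a unique point $u^*$ with $\kappa_k(u^*)=2\sqrt{d_k}\sin(\alpha_k/2)$ for all $k$. For $s\ge0$ define the three \emph{menisci}
\begin{equation}\label{eq:meniscus}
\Gamma_k(s)=u^*+\int_0^s(\cos\psi_k\,\tau_k-\sin\psi_k\,n_k),\qquad
\psi_k(s)=4\arctan\Big(e^{-\sqrt{d_k}\,s}\tan\frac{\alpha_k}4\Big).
\end{equation}
The angle from $\tau_{k+1}$ to $\tau_{k-1}$ is $\pi-A_k$. By \eqref{eq:balance}, the curves therefore leave $u^*$ at angles of $120^\circ$. Differentiation gives
\begin{equation}\label{eq:curv}
-\psi_k'(s)=2\sqrt{d_k}\,\sin\frac{\psi_k(s)}2=\kappa_k(\Gamma_k(s)).
\end{equation}
For the second equality, both sides agree at $s=0$ and have derivative $-d_k\sin\psi_k$. Thus $\Gamma_k$ has signed curvature $\kappa_k$, and it converges exponentially to ray $k$. We will see that the curves meet only at $u^*$. Let $Y^*$ be the admissible partition that they bound, and put
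\begin{equation}\label{eq:beta}
\beta=\frac13\sum_{k=1}^3\frac1{\sqrt{d_k}}
\Big[\Big(\tan\frac{A_{k-1}}2-\tan\frac{A_{k+1}}2\Big)\sin\frac{\alpha_k}2-2\Big(1-\cos\frac{\alpha_k}2\Big)\Big].
\end{equation}

\begin{theorem}[Optimal triple junction]\label{thm:plane}
For every nondegenerate triangle the following hold.
\begin{enumerate}
\item[(a)] There are Lipschitz fields $\Xi_i:\R^2\to\R^2$ with $\sum_i\Xi_i=0$ and $|\Xi_i-\Xi_j|\le1$ that calibrate $Y^*$. That is, $\Xi_{k-1}-\Xi_{k+1}$ is the left unit normal along $\Gamma_k$, and for almost every $u$ the label $Y^*(u)$ is the unique maximizer of
\[q_i(u)=g_i(u)+\dv\Xi_i(u).\]
\item[(b)] In suitable orthonormal coordinates $(u_1,u_2)$, the second coordinate of each $\tau_k$ has absolute value at least $c$, the fields depend only on $u_2$, and $|D\Xi_i|\le Ce^{-c|u_2|}$. The constants $c,C>0$ are uniform over compact sets of nondegenerate triangles.
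\item[(c)] $Y^*$ minimizes $L+M$ among admissible partitions, with $M(Y^*)=\beta$ and $L(Y^*)=-3\beta$. In particular $\beta\ge0$, with equality exactly for equilateral triangles.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:plane}}

We cut the plane by a line through $u^*$, with two menisci on one side and one on the other. On the first side we translate the two menisci along the line. On the second side we rotate a rigid $120^\circ$ frame.

\subsubsection{Normalization}

By \eqref{eq:balance}, the $\alpha_k$ either all vanish or take both signs. After a cyclic relabeling we have $\alpha_1\le0\le\alpha_2$. Reflecting the plane and exchanging labels $1$ and $2$ replaces $(\alpha_1,\alpha_2,\alpha_3)$ by $(-\alpha_2,-\alpha_1,-\alpha_3)$. So we may also assume $\alpha_3\ge0$. From $\alpha_2-\alpha_1=\pi/3-A_3$ we get
\begin{equation}\label{eq:small}
A_3\le\pi/3,\qquad |\alpha_1|<\pi/3,\qquad \alpha_2<\pi/3 .
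\end{equation}
Choose coordinates in which
\[\arg\tau_1=A_3/2,\qquad\arg\tau_2=\pi-A_3/2,\qquad\arg\tau_3=2\pi-A_1-A_3/2 .\]
The initial directions $\varphi_k=\arg\tau_k-\alpha_k$ satisfy $\varphi_2-\varphi_1=\varphi_3-\varphi_2=2\pi/3$. The direction of $\Gamma_k$ moves monotonically from $\varphi_k$ to $\arg\tau_k$, and
\begin{equation}\label{eq:order}
0<\arg\tau_1\le\varphi_1<\varphi_2\le\arg\tau_2<\pi,\qquad 4\pi/3<\varphi_3\le\arg\tau_3<2\pi .
\end{equation}
Hence $\Gamma_1$ and $\Gamma_2$ rise from $u^*$, with $\Gamma_2$ to the left of $\Gamma_1$, while $\Gamma_3$ descends. All their directions stay away from the horizontal. In particular the curves meet only at $u^*$.

\subsubsection{The fields}

We define vectors $E_1,E_2,E_3$ as functions of the height $u_2$.
\begin{itemize}
\item For $u_2\ge u_2^*$, let $E_1,E_2$ be the unit tangents of $\Gamma_1,\Gamma_2$ at that height, and let $E_3=-E_1-E_2$. By \eqref{eq:order}, the angle between $E_1$ and $E_2$ lies in $[2\pi/3,\pi)$. So $|E_3|\le1$.
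\item For $u_2\le u_2^*$, let $\theta=\alpha_3-\psi_3\in[0,\alpha_3]$ be the angle through which $\Gamma_3$ has turned at that height. Let $E_k$ be the unit vector with direction $\varphi_k+\theta$.
\end{itemize}
The definitions agree at $u_2=u_2^*$, and $\sum_kE_k=0$ everywhere. Set $\Xi_i=(E_{i+1}-E_{i-1})^\perp/3$. Then $\sum_i\Xi_i=0$ and $\Xi_{k-1}-\Xi_{k+1}=E_k^\perp$. Together with \eqref{eq:meniscus} and \eqref{eq:order}, this proves (b) and all of (a) except the claim about $q_i$.

Write $E_{k,1}$ for the first coordinate of $E_k$. Then
\begin{equation}\label{eq:qdiff}
q_{k-1}-q_{k+1}=\kappa_k(u)+\frac{d}{du_2}E_{k,1}.
\end{equation}
On a horizontal line this is affine in $u_1$, with slope $-d_k\sin(\arg\tau_k)$. So it is strictly decreasing for $k=1,2$ and strictly increasing for $k=3$. It also vanishes on $\Gamma_k$. Indeed, if $\varphi$ is the direction of $\Gamma_k$, then $du_2/ds=\sin\varphi$, and \eqref{eq:curv} gives $d(\cos\varphi)/du_2=-d\varphi/ds=-\kappa_k$.

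Above $u^*$, it follows that $q_3>q_2$ exactly to the left of $\Gamma_1$, and $q_1>q_3$ exactly to the left of $\Gamma_2$. The maximizers from left to right are therefore $1,3,2$, as in $Y^*$.

Below $u^*$, the sign of $q_1-q_2$ is correct on both sides of $\Gamma_3$, and it remains to exclude label $3$. The function $q_1-q_3$ decreases in $u_1$, the function $q_2-q_3$ increases, and the two agree on $\Gamma_3$. It is thus enough to prove that $q_1\ge q_3$ on $\Gamma_3$.

\subsubsection{Excluding the third label}

Along $\Gamma_3$ put
\[
w=\theta-\alpha_2,\qquad \tilde w=\varphi_2+\theta-\pi=w-A_3/2,\qquad \Delta=\alpha_3-\alpha_2=\pi/3-A_1 .
\]
Then $-\pi/3<\tilde w<w\le\Delta<\pi/3$. We have $E_{2,1}=\cos(\varphi_2+\theta)$ and $d\theta/du_2=\kappa_3/\sin(\varphi_3+\theta)$. By \eqref{eq:qdiff}, the inequality to be proved is
\begin{equation}\label{eq:key}
\kappa_2\ \ge\ \kappa_3\,\frac{\sin\tilde w}{\sin(\pi/3-\tilde w)}\qquad\text{on }\Gamma_3 .
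\end{equation}
Along this curve,
\begin{equation}\label{eq:ode}
\frac{dw}{ds}=\kappa_3=2\sqrt{d_3}\,\sin\frac{\Delta-w}2\ge0,\qquad
\frac{d\kappa_2}{ds}=d_2\sin\Big(\frac\pi3-w\Big)>0 .
\end{equation}
At $s=0$ we have $w=-\alpha_2\le0$ and $\kappa_2\ge0$. So $\kappa_2\ge0$ throughout, and \eqref{eq:key} holds wherever $\tilde w\le0$.

Now consider a point with $\tilde w>0$. Then $\Delta>0$. Put $\sigma=2\sin(\Delta/2)\in(0,1)$ and $\zeta=2\sigma\sqrt{d_3/3}$. The ratio $\sin\frac{\Delta-w}2\big/\sin\frac{\pi/3-w}2$ decreases on $[0,\Delta)$, starting from $\sigma$. On that range, therefore,
\[
\kappa_3\le2\sigma\sqrt{d_3}\,\sin\frac{\pi/3-w}2\le\zeta\sin\Big(\frac\pi3-w\Big).
\]
Since $0<\tilde w<w$, the right side of \eqref{eq:key} is at most $\zeta w$. By \eqref{eq:ode}, $d\kappa_2/dw\ge d_2/\zeta$ for $w\ge0$, so the left side is at least $d_2w/\zeta$. It suffices to show that
\begin{equation}\label{eq:sides}
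d_2\ge\zeta^2=\tfrac43\sigma^2d_3 .
\end{equation}
By \eqref{eq:small}, $A_2=\pi-A_1-A_3\ge\pi/3+\Delta>A_3$, so $d_2>d_3$. If $\Delta\le\pi/6$, then $\sigma^2\le\Delta^2<3/4$ and \eqref{eq:sides} follows.

If $\Delta>\pi/6$, then $A_2$ is obtuse and $d_2^2\ge d_1^2+d_3^2$. By \eqref{eq:balance} and \eqref{eq:small},
\[
\tfrac12\sqrt{d_1}\ge\sqrt{d_1}\,\sin\frac{|\alpha_1|}2\ge\sqrt{d_3}\,\sin\frac{\alpha_3}2\ge\tfrac12\sigma\sqrt{d_3}.
\]
Hence $d_2^2\ge(\sigma^4+1)d_3^2\ge2\sigma^4d_3^2$. Since $\sqrt2>4/3$, this gives \eqref{eq:sides} and completes the proof of (a).

\subsubsection{Computing the minimum}

For admissible $Y$, define the defect
\[
\dfc(Y)=\sum_{i<j}\int_{\text{interface }ij}\big(1-\ip{\Xi_i-\Xi_j}{n}\big)\,d\Ha^1+\int\big(\max_iq_i-q_Y\big)\,du\ \ge0,
\]
where $n$ is the unit normal pointing into label $i$. Apply the divergence theorem to each region of $Y$ and of $Y^0$ in a large disc. The terms on the circle cancel, except on arcs whose length tends to zero. This gives
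\[L(Y)+M(Y)+\dfc(Y^0)=\dfc(Y).\]
By (a), $\dfc(Y^*)=0$. So $\dfc(Y^0)$ is finite and $Y^*$ is a minimizer.

Dilating $Y^*$ by $\lambda$ gives the value $\lambda L(Y^*)+\lambda^3M(Y^*)$. This is smallest at $\lambda=1$, so $L(Y^*)=-3M(Y^*)$. By \eqref{eq:meniscus} and \eqref{eq:curv},
\[
L(Y^*)=\sum_k\Big[\int_0^\infty(1-\cos\psi_k)\,ds-\ip{\tau_k}{u^*}\Big]
=\sum_k\Big[\frac2{\sqrt{d_k}}\Big(1-\cos\frac{\alpha_k}2\Big)-\ip{\tau_k}{u^*}\Big].
\]
Summing the identities $\tau_k+\tau_{k+1}=\tan(A_{k-1}/2)\,(n_k-n_{k+1})$ gives
\[\sum_k\tau_k=\frac12\sum_k\Big(\tan\frac{A_{k-1}}2-\tan\frac{A_{k+1}}2\Big)n_k .\]
Since $\ip{n_k}{u^*}=2\sin(\alpha_k/2)/\sqrt{d_k}$, we obtain $L(Y^*)=-3\beta$. Hence $M(Y^*)=\beta$ and
\begin{equation}\label{eq:def0}
\dfc(Y^0)=2\beta .
\end{equation}
Finally, $M(Y^*)=0$ exactly when $Y^*=Y^0$ almost everywhere. This happens exactly when the rays meet at $120^\circ$. \qed

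\section{Optimal $\ell_2$ robust classifiers for many classes}\label{sec:main}

\subsection{The optimal risk, the frontier and the limit shape}

At $z\in J^\circ$, the differences of the gradients $\nabla\ell_i(z)$ of the three tied classes span the plane $N_z$ normal to $J^\circ$. The projections of these gradients onto $N_z$ form a nondegenerate triangle. Let $\beta(z)$ be its constant \eqref{eq:beta}, and let $Y_z^*$ be the corresponding partition of $N_z$ among the three classes. Define
\[
P=\sum_{i<j}\int_{\Sigma_{ij}}f\,d\Ha^{p-1},\qquad B=\int_{J^\circ}f\,\beta\,d\Ha^{p-2}.
\]

\begin{theorem}[Universal tradeoff curve]\label{thm:main}
Under Assumption~\ref{ass}, $P$ and $B$ are finite, and the following hold as $h=\sqrt{2\ep}\to0$.
\begin{enumerate}
\item[(i)] The optimal robust risk is
\[\Rr^*(\ep)=\Rb+Ph^2-2Bh^3+o(h^3).\]
\item[(ii)] For every $\lambda\in[0,1]$ there are classifiers $\hy_\ep$ with
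\begin{equation}\label{eq:front}
\begin{aligned}
\Rs(\hy_\ep)-\Rb&=\lambda^3Bh^3+o(h^3),\\
\Rr(\hy_\ep,\ep)-\Rr^*(\ep)&=(2-3\lambda+\lambda^3)Bh^3+o(h^3).
\end{aligned}
\end{equation}
\item[(iii)] No classifiers do better. If the first line of \eqref{eq:front} holds with ``$\le$'', then the second holds with ``$\ge$''.
\item[(iv)] Suppose that $\hy_\ep$ satisfies \eqref{eq:front} with $\lambda\in(0,1]$, or only its second line with $\lambda=1$. Then for every compact $J'\subset J^\circ$ and every $\Lambda_0>0$,
\[
\int_{J'}\operatorname{area}\big\{u\in N_z:\ |u|\le\Lambda_0,\ \hy_\ep(z+\lambda hu)\ne Y^*_z(u)\big\}\,d\Ha^{p-2}(z)\longrightarrow0 .
\]
\end{enumerate}
\end{theorem}

\textbf{When the tradeoff is present.} The function $\beta$ is continuous on $J^\circ$. So $B>0$ as soon as one triple tie has a gradient triangle that is not equilateral. The Bayes classifier then has excess robust risk $2Bh^3+o(h^3)$. Every optimal robust classifier has excess standard risk at least $Bh^3-o(h^3)$.

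\textbf{Universal exchange rates.} The distribution enters the frontier only through $B$. Moving from $\lambda=0$ to $\lambda=1$ always gains two units of robust accuracy for one unit of standard accuracy. Stopping at $\lambda=1/2$ obtains $11/16$ of that gain for $1/8$ of the cost.

\textbf{Weighted combinations.} For $0<w\le1$, the objective $(1-w)\Rs+w\Rr$ is minimized on the frontier at $\lambda=\sqrt w$. Its infimum is $\Rr^*(w\ep)+o(\ep^{3/2})$. To this order, reducing the weight and reducing the radius give the same value and the same limit shape.

\textbf{Three Gaussians in general position.} Let $p_i$ be the density of $\mathcal N(\mu_i,I_p)$, with three noncollinear means. Assumption~\ref{ass} holds for all proportions, and the gradient triangle is a translate of the triangle of means. If $z$ is the tie point in the plane of the means, then
\[B=\frac{\beta}{2\pi}\,\pi_1e^{-|z-\mu_1|^2/2}.\]
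For balanced classes this equals $\beta e^{-\varrho^2/2}/(6\pi)$, where $\varrho$ is the circumradius. A right isosceles triangle with legs of length $d$ has $\beta\approx0.0396/\sqrt d$. In the two-class model of \cite{dhhr}, imbalance is the source of the tradeoff. Here it only moves the junction and changes the density there.

\subsection{Proof of Theorem~\ref{thm:main}}

We obtain the upper bound by inserting dilates of $Y^*$ along $J^\circ$. For the lower bound, we use the fields $\Xi_i$ to close the gaps between the sets $S_i^\ep$, which reduces the problem to a pointwise maximization.

\subsubsection{Volume estimates and the Bayes classifier}

Decreasing $\omega$ preserves (A2). So we may assume that $\omega\le1$ and that the first two derivatives of each $\ell_i$ are bounded by $1/\omega$. Let $\ell_{(1)}\ge\ell_{(2)}\ge\ell_{(3)}$ be the three largest log-densities. Put
\[
t=\min\{\omega,\ell_{(1)}-\ell_{(2)}\},\qquad r=\min\{\omega,\ell_{(1)}-\ell_{(3)}\},\qquad \rho=\max\{r,h/\omega\}.
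\]
For $h\le1$, their gradients are at most $C/\omega$. The symbol $\lesssim$ will hide factors that grow at most polynomially in $|x|$ and do not depend on $h$. By (A1), such factors remain summable over a covering by unit balls when multiplied by the local supremum of $f$.

For every ball $U$ of radius $s\le1$ and all $a,b>0$, we have
\begin{equation}\label{eq:vol}
\begin{gathered}
|U\cap\{t\le a,\ r\le b\}|\lesssim ab\,s^{p-2},\\
\Ha^{p-1}(U\cap\{t=0,\ r\le b\})\lesssim b\,s^{p-2},\qquad \Ha^{p-2}(U\cap J)\lesssim s^{p-2}.
\end{gathered}
\end{equation}
To see this, subdivide so that $s$ is at most a small multiple of $\omega^2$. Suppose $i,j,k$ are the top three classes at a point of $U$ with $r<\omega$. By (A2), the functions $\ell_i-\ell_j$ and $\ell_i-\ell_k$, together with $p-2$ linear coordinates, form a bi-Lipschitz chart on $U$ with polynomial constants. The bounds for such points are immediate in this chart. At the remaining points, $r=\omega$ forces $b\gtrsim1$. There we use the chart given by $\ell_i-\ell_j$ if $t<\omega$, and the trivial bound if $t=\omega$.

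By (A2) and \eqref{eq:beta}, $\beta\lesssim1$. So \eqref{eq:vol} shows that $P$ and $B$ are finite. It also gives
\begin{equation}\label{eq:bayes}
\Rr(\yb,\ep)\le\Rb+2\ep P+O(\ep^2).
\end{equation}
Indeed, $\Rr(\yb,\ep)-\Rb$ is at most the integral of $f$ over the $\ep$-neighborhood of $\{t=0\}$. Points whose nearest point in $\{t=0\}$ belongs to $J$ have $t\le r\lesssim\ep$, and they contribute $O(\ep^2)$. The others have the form $z+s\nu_{ij}(z)$ with $z\in\Sigma_{ij}$ and $|s|\le\ep$. The curvature of $\Sigma_{ij}$ is $\lesssim1$, so the area formula bounds their contribution by $2\ep P+O(\ep^2)$.

\subsubsection{Charts along the junction}

Fix $\lambda\in(0,1]$. We choose, in order, a small $\eta>0$, a large closed ball $\mathcal K$, a large number $\Lambda$ and a small $\delta>0$. Then we let $h\to0$. From now on, $c$ and $C$ may depend on $\lambda$ and $\mathcal K$, and $C_\Lambda$ may also depend on $\Lambda$. None of them depends on $\delta$ or $h$, and $O(\delta)$ means a quantity bounded by $C\delta$. Error terms that vanish with $h$ may depend on all these choices. We write $\gamma$ for any bound of the form
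\[3\eta+C/\Lambda+C_\Lambda\delta,\]
which can be made arbitrarily small. Take $\mathcal K$ so large that $\int_{J^\circ\setminus\mathcal K}f\beta\le\eta$. One more requirement on $\mathcal K$ appears in Section~\ref{sec:fields}.

Let $z\in J^\circ\cap\mathcal K$. Identify $\R^p$ with $N_z\times N_z^\perp$, and let $g_i$ be the linear functions of the triangle at $z$. The inverse function theorem gives a chart $\Phi$ with $\Phi(0)=z$ and $D\Phi(0)=I$ such that, for the three tied classes,
\begin{equation}\label{eq:chart}
(\ell_i-\ell_j)(\Phi(u,v))=(g_i-g_j)(u).
\end{equation}
Restrict $\Phi$ to a ball of radius at most $\delta$ on which all other classes are strictly below these three. Take the ball so small that $D\Phi$, $\log f$ and the gradients $\nabla\ell_i$ stay within $\delta$ of their values at the center.

By (A3), we can choose finitely many disjoint \emph{pieces} $\Phi_a(\{0\}\times I_a)$ that cover $J\cap\mathcal K$ except for a set of $\Ha^{p-2}$-measure less than $\delta$. Here $\Phi_a$ is such a chart, with base point $z_a$, and $I_a$ is a closed cube. When $p=2$, $I_a$ is a point and $|I_a|=1$. Put $W_a=f(z_a)|I_a|$. Since $\beta$ depends smoothly on the triangle,
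\begin{equation}\label{eq:riemann}
\sum_aW_a\le C,\qquad\Big|\sum_aW_a\beta(z_a)-B\Big|\le\eta+C\delta .
\end{equation}
For small $h$, the \emph{tubes}
\[\mathcal T_a=\{\Phi_a(hu,v):|u|\le2\Lambda,\ v\in I_a\}\]
are disjoint. In a tube, $dx=(1+O(\delta))h^2\,du\,dv$, and the Bayes classifier is $Y^0(u)$ away from ties.

\subsubsection{Classifiers on the frontier}

In tube $a$, start from the partition $Y^*_{z_a}(u/\lambda)$. Cut curve $k$ where $\ip{\tau_k}{u}=\Lambda/2$, join it to ray $k$ by a perpendicular segment, and continue along the ray. The resulting partition $Y_a$ equals $Y^0$ for $|u|\ge\Lambda$. By Theorem~\ref{thm:plane}(c) and exponential convergence,
\[
|M(Y_a)-\lambda^3\beta(z_a)|+|L(Y_a)+3\lambda\beta(z_a)|\le C/\Lambda .
\]
Let $\hy$ equal $Y_a(u)$ in tube $a$, and $\yb$ elsewhere. By \eqref{eq:risks}, \eqref{eq:chart} and \eqref{eq:riemann}, for small $h$,
\begin{equation}\label{eq:upstd}
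|\Rs(\hy)-\Rb-\lambda^3Bh^3|\le\gamma h^3 .
\end{equation}

The difference $\Rr(\hy,\ep)-\Rs(\hy)$ is the integral of $f_{\hy}$ over the points within distance $\ep$ of a different label. We compare it with the same integral for $\yb$. Discard the $\ep$-neighborhoods of the tube ends $\{v\in\partial I_a\}$, whose volume is $O(h^4)$. Outside the tubes, the two integrands then agree.

Inside a tube we have $\ep/h=h/2$. So the vulnerable set lies between two neighborhoods of the planar boundary, both of radius $(1+O(\delta))h/2$ in the variable $u$. Their areas are $(1+O(\delta)+o(1))h$ times the boundary length. The two integrals over the tube therefore differ by $W_ah^3L(Y_a)$, up to an error $W_ah^3(C_\Lambda\delta+o(1))$. With \eqref{eq:bayes} and \eqref{eq:upstd}, this gives
\[
\Rr(\hy,\ep)\le\Rb+Ph^2+(\lambda^3-3\lambda)Bh^3+2\gamma h^3 .
\]
Letting $\gamma\to0$ slowly as $h\to0$, we obtain classifiers with
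\begin{equation}\label{eq:upper}
\Rs(\hy_\ep)=\Rb+\lambda^3Bh^3+o(h^3),\qquad
\Rr(\hy_\ep,\ep)\le\Rb+Ph^2+(\lambda^3-3\lambda)Bh^3+o(h^3).
\end{equation}

\subsubsection{A lower bound for all classifiers}

Define the penalized risk
\[F_\lambda(\hy)=\Rr(\hy,\ep)+(\lambda^{-2}-1)\big(\Rs(\hy)-\Rb\big).\]
Consider Lipschitz fields $\xi_1,\dots,\xi_K$ on $\R^p$, depending on $h$, such that
\begin{equation}\label{eq:adm}
|\xi_i|\le1,\qquad|\xi_i-\xi_j|\le1,\qquad|D\xi_i|\le C_\Lambda/(\omega\rho).
\end{equation}
Let $\mathcal T^i$ be the union of the tubes whose three classes include $i$. Put
\[
Q_i=f_i+h^2\dv(f_i\xi_i)-(\lambda^{-2}-1)(f-f_i)\mathbf 1_{\mathcal T^i},\qquad Q=\max_iQ_i .
\]
The \emph{defect} of the fields is the nonnegative measure
\[
\mathcal D(E)=h^2\sum_{i<j}\int_{\Sigma_{ij}\cap E}f\big(1-\ip{\xi_i-\xi_j}{\nu_{ij}}\big)\,d\Ha^{p-1}+\int_E(Q-Q_{\yb})\,dx .
\]

\begin{lemma}[Closing the gaps]\label{lem:shift}
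Let $T_i(x)=x+h^2\xi_i(x)$. For every classifier $\hy$, the sets $G_i=T_i^{-1}(S_i^\ep)$ are disjoint, and
\[
F_\lambda(\hy)\ge\Rb+Ph^2-\mathcal D(\R^p)+\mathcal S(\hy)-O\big(h^4\log(1/h)\big).
\]
The error term is uniform in $\hy$, and
\[\mathcal S(\hy)=\sum_i\int_{G_i}(Q-Q_i)+\int_{\R^p\setminus\bigcup_iG_i}\max\{Q,0\}\ \ge0 .\]
\end{lemma}

\begin{proof}
The points $T_i(x)$ and $T_j(x)$ are at distance at most $h^2=2\ep$. If $x\in G_i\cap G_j$, their midpoint has both labels $i$ and $j$. So the $G_i$ are disjoint.

Since $\omega\rho\ge h$, the field $h^2\xi_i$ has Lipschitz constant $O(h)$. Thus $T_i$ is a bi-Lipschitz bijection with positive Jacobian for small $h$. The label on $S_i^\ep$ is $i$, so \eqref{eq:risks} and a change of variables give
\begin{equation}\label{eq:cov}
1-F_\lambda(\hy)\le\sum_i\int_{G_i}\big[f_i-(\lambda^{-2}-1)(f-f_i)\big]\circ T_i\ \det DT_i .
\end{equation}
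By Taylor's theorem,
\[
\big|(f_i\circ T_i)\det DT_i-f_i-h^2\dv(f_i\xi_i)\big|(x)\le e(x),\qquad
e(x)\lesssim\frac{h^4}{\rho(x)^2}\sup_{|x'-x|\le1}f(x').
\]
By \eqref{eq:vol}, the shell $\{b\le\rho<2b\}$ has volume $\lesssim b^2$ in a unit ball. Summing over dyadic $b$ between $h$ and $1$ gives $\int e=O(h^4\log(1/h))$.

Off $\mathcal T^i$, we drop the penalty term in \eqref{eq:cov}. On $\mathcal T^i$, the function $f-f_i$ is $O(h)$ and is Lipschitz nearby. So $((f-f_i)\circ T_i)\det DT_i=f-f_i+O(h^2)$ there, on a set of volume $O(h^2)$. Also $Q\ge Q_{\yb}\ge-e$ everywhere. Consequently
\[
1-F_\lambda(\hy)\le\sum_i\int_{G_i}Q_i+O(h^4\log(1/h))\le\int Q-\mathcal S(\hy)+O(h^4\log(1/h)).
\]
By \eqref{eq:vol}, the Bayes regions have locally finite perimeter and $\Ha^{p-1}(J)=0$. The divergence theorem and the decay of $f$ give
\[
\int Q_{\yb}=1-\Rb-h^2\sum_{i<j}\int_{\Sigma_{ij}}f\,\ip{\xi_i-\xi_j}{\nu_{ij}}\,d\Ha^{p-1}.
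\]
Hence $\int Q=1-\Rb-Ph^2+\mathcal D(\R^p)$, which proves the lemma.
\end{proof}

\subsubsection{Choosing the fields}\label{sec:fields}

We now construct fields such that, for small $h$,
\begin{equation}\label{eq:goal}
\mathcal D(\R^p)\le(2\lambda B+\gamma)h^3 .
\end{equation}

\textbf{Reference fields.} Where $t<r/2$, let $i,j$ be the top two classes and set
\[\xi_i^0=-\xi_j^0=\frac{r-2t}{2\rho}\,\nu_{ij}.\]
All other values of the fields $\xi^0_k$ are zero. On $\{t<r/2\}$, the pair $\{i,j\}$ is locally constant and the formula does not depend on its order. There (A2) gives $r|D\nu_{ij}|\le C/\omega$. The fields vanish continuously at the boundary of this set, so they satisfy \eqref{eq:adm}. On $\Sigma_{ij}\cap\{r\ge h/\omega\}$ we have $\xi_i^0-\xi_j^0=\nu_{ij}$.

Let $\mathcal D^0$ be their defect, computed without the penalty term. It does not depend on $\mathcal K$, $\Lambda$ or $\delta$. We have $h^2|\dv(f_i\xi_i^0)|\lesssim fh^2/\rho$, and $f-f_i\ge ft/2$ for $i\ne\yb$. So the volume integrand of $\mathcal D^0$ is $\lesssim fh^2/\rho$, and it vanishes unless $t\lesssim h^2/\rho$.

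By \eqref{eq:vol}, the shell $\{b\le\rho<2b\}$ in a ball $U$ of radius $s\le1$ contributes $\lesssim(\sup_Uf)\,s^{p-2}h^4/b$ to the volume term. The surface integrand vanishes unless $r<h/\omega$. Summing over dyadic $b\ge h$, we get
\begin{equation}\label{eq:ref}
\mathcal D^0(U)\lesssim(\sup_Uf)\,s^{p-2}h^3,\qquad
\mathcal D^0(\mathcal K\cap\{r\ge c\Lambda h\})\le Ch^3/\Lambda .
\end{equation}
By the first bound, we may require of $\mathcal K$ that $\mathcal D^0(\R^p\setminus\mathcal K)\le\eta h^3$.

\textbf{Inserting the calibration.} In tube $a$, take the fields $\Xi_i$ of Theorem~\ref{thm:plane} for the triangle at $z_a$, with values in $N_{z_a}$. Put $\Xi_i=0$ for the other classes. Since the three fields sum to zero, we still have $|\Xi_i-\Xi_j|\le1$ for all pairs. At $x=\Phi_a(hu,v)$ define
\[
\xi_i=(1-\chi)\,\xi_i^0+\chi\,\Xi_i(u/\lambda),\qquad
\chi=\min\Big\{1,\,2-\frac{|u|}\Lambda\Big\}\cdot\min\Big\{1,\frac{\dist(v,\partial I_a)}h\Big\}.
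\]
The second factor is omitted when $p=2$. Outside the tubes, put $\xi_i=\xi^0_i$. The first two conditions in \eqref{eq:adm} are convex, so they hold. The third holds because in a tube $|D\xi_i|\le C/h$ and $\rho\le C_\Lambda h$. The end layers $\{\dist(v,\partial I_a)<h\}$ have volume $O(h^3)$ and interface area $O(h^2)$, so their defect is $O(h^4)$. Three regions remain.

\textbf{Outside the tubes.} Here $\mathcal D=\mathcal D^0$. The part of $J\cap\mathcal K$ outside the relative interiors of the pieces is compact and has measure less than $\delta$. Cover it by finitely many open balls with radii $s_j\le1$ and $\sum_js_j^{p-2}\le C\delta$. When $p=2$ this part is empty. By \eqref{eq:ref}, the balls contribute at most $C\delta h^3$.

Let $s>0$ be small and fixed. In $\Phi_a(\{|u|<s\}\times\operatorname{int}I_a)$, equation \eqref{eq:chart} gives $r\ge c\Lambda h$ outside the tube. What remains of $\mathcal K$ is compact and misses $J$, so the same inequality holds there for small $h$. By \eqref{eq:ref}, the total defect outside the tubes is at most $(\eta+C\delta+C/\Lambda)h^3$.

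\textbf{The annuli $\Lambda\le|u|\le2\Lambda$.} Let $d(u)$ be the distance from $u$ to the three rays. In an annulus, $t\ge ch\,d(u)$ and $\rho\ge c\Lambda h$. By Theorem~\ref{thm:plane}(b), for small $h$,
\[
Q-Q_{\yb}\le fh\,\max\big\{0,\ C/\Lambda+Ce^{-c|u_2|}-c\,d(u)\big\}.
\]
This vanishes unless $d(u)\le C$. No ray is horizontal, so in that case $|u_2|\ge c\Lambda$. The integrand is therefore at most $Cfh/\Lambda$, and it is supported in $\{d(u)\le C/\Lambda\}$. This set has area at most $C$ in the annulus. On the interfaces, $1-\ip{\xi_i-\xi_j}{\nu_{ij}}\le C(e^{-c\Lambda}+\delta)$. So the annulus in tube $a$ contributes at most $W_ah^3(C/\Lambda+C_\Lambda\delta)$.

\textbf{The cores $|u|\le\Lambda$.} For small $h$, only the three classes of the tube can attain $Q$. By \eqref{eq:chart} and the chain rule, these classes satisfy
\begin{equation}\label{eq:core}
Q_i-Q_j=fh\big[\lambda^{-1}(q_i-q_j)(u/\lambda)+O(\delta)+O(h)\big].
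\end{equation}
The normals $\nu_{ij}$ are within $O(\delta)$ of the planar normals, and the surface element is $(1+O(\delta))\,h\,d\Ha^1\,dv$. Rescaling $u$ by $\lambda$ shows that the core contributes at most
\[W_ah^3\big(\lambda\dfc(Y^0)+C_\Lambda\delta\big)=W_ah^3\big(2\lambda\beta(z_a)+C_\Lambda\delta\big),\]
where we used \eqref{eq:def0}. Adding the three regions and applying \eqref{eq:riemann} proves \eqref{eq:goal}.

\subsubsection{The frontier and the limit shape}

Since $\gamma$ is arbitrarily small, Lemma~\ref{lem:shift} and \eqref{eq:goal} give, for every $\lambda\in(0,1]$,
\begin{equation}\label{eq:lower}
\inf_{\hy}F_\lambda(\hy)\ge\Rb+Ph^2-2\lambda Bh^3-o(h^3).
\end{equation}
For $\lambda=1$, this and \eqref{eq:upper} prove (i). If $\Rs(\hy_\ep)-\Rb\le\lambda^3Bh^3+o(h^3)$, then \eqref{eq:lower} gives
\[\Rr(\hy_\ep,\ep)\ge\Rb+Ph^2+(\lambda^3-3\lambda)Bh^3-o(h^3).\]
This proves (iii) for $\lambda>0$, and letting $\lambda\downarrow0$ proves it for $\lambda=0$. Part (ii) now follows from \eqref{eq:upper}, or from \eqref{eq:bayes} when $\lambda=0$.

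Under either hypothesis of (iv), $F_\lambda(\hy_\ep)$ equals the right side of \eqref{eq:lower} up to $o(h^3)$. Take $\mathcal K\supset J'$ and $\Lambda\ge2\Lambda_0$. Lemma~\ref{lem:shift} and \eqref{eq:goal} give $\mathcal S(\hy_\ep)\le2\gamma h^3$ for small $h$, and we may assume $\delta\le\gamma$. We consider only the pieces that meet $J'$. All constants below can then be taken to depend only on the model, $J'$, $\Lambda_0$ and $\lambda$.

Let $\Omega$ be the part of the corresponding tubes where $|u|\le2\lambda\Lambda_0$, with the end layers removed. Let $\Omega_i\subset\Omega$ be the part where $Y^*_{z_a}(u/\lambda)=i$. By Theorem~\ref{thm:plane}(b), each $q_i-q_j$ is affine in $u_1$ with slope bounded away from zero. So the points of $\Omega$ where two of the $q_i(u/\lambda)$ are within $\sqrt\gamma$ of each other have volume at most $C\sqrt\gamma\,h^2$.

At almost every other point of $\Omega_i\setminus G_i$, the integrand of $\mathcal S$ is at least $c\sqrt\gamma\,h$. This follows from \eqref{eq:core} and Theorem~\ref{thm:plane}(a) if the point lies in $G_j$ for another class $j$ of the tube. Otherwise the integrand stays bounded away from zero as $h\to0$. Therefore
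\[|\Omega_i\setminus G_i|\le C\sqrt\gamma\,h^2 .\]
The bijection $T_i$ maps $G_i$ onto $S_i^\ep$, has Jacobian $1+O(h)$, and moves points by at most $h^2$. The $h^2$-neighborhood of $\partial\Omega_i$ has volume $O(h^3)$. So $\hy_\ep=i$ on $\Omega_i$, except on a set of volume at most $C\sqrt\gamma\,h^2+O(h^3)$.

It remains to pass to normal coordinates. On each piece, the plane $N_z$ and its triangle are within $O(\delta)$ of those at $z_a$, and the curves \eqref{eq:meniscus} depend smoothly on the triangle. Thus the label $Y^*_z(u)$ agrees with the index of the set $\Omega_i$ containing $z+\lambda hu$, except for a fraction $O(\delta)+o(1)$ of the pairs $(z,u)$ with $|u|\le\Lambda_0$. On these pairs the map $(z,u)\mapsto z+\lambda hu$ is injective for small $h$, with Jacobian $(1+o(1))\lambda^2h^2$. The part of $J'$ not covered by pieces has measure less than $\delta$. So the integral in (iv) has upper limit at most $C\sqrt\gamma$. Letting $\gamma\to0$ completes the proof. \qed

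\section{Conclusion}

With three or more classes, the leading conflict between accuracy and $\ell_2$ robustness takes place at the triple ties of the Bayes classifier. We found the optimal shape there, the exact second-order term of the robust risk, and a Pareto frontier that is the same, up to scale, for all regular models.

These results are asymptotic in $\ep$ for a fixed distribution, so they do not decide the fixed-radius conjectures of \cite{dhhr}. When $B=0$, they show only that the tradeoff is $o(\ep^{3/2})$. They also leave out degenerate ties and other norms. The frontier comes from the scaling of length and misclassification cost under dilation, so we expect it to persist in those settings with a different constant.

\appendix
\section{Proof of Proposition~\ref{prop:generic}}\label{app}

We use the following case of Yomdin's quantitative Sard theorem \cite{yomdin}. Let $F$ be a smooth map from a unit ball of $\R^p$ to $\R^m$, $m\le p$, whose derivatives of orders $1$ to $2p$ are bounded by $1$. For $0<s\le1$, consider the points where the least singular value of $DF$ is at most $s$. Their image can be covered by $C_p\,s^{1/2-m}$ balls of radius $s$.

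Fix $m\in\{1,2\}$ and distinct classes $i_0,\dots,i_m$. Put
\[
F=\big(\log p_{i_k}-\log p_{i_0}\big)_{k=1}^m,\qquad b=\big(\log\pi_{i_0}-\log\pi_{i_k}\big)_{k=1}^m,
\]
so that $F-b=(\ell_{i_k}-\ell_{i_0})_k$. Cover $\R^p$ by unit balls centered at the points $n$ of a lattice. On ball $n$, the derivatives of $F$ of orders $1$ to $2p$ are bounded by some $H_n\ge1$ that grows polynomially in $|n|$.

Call $b$ \emph{bad for $(n,s)$} if, at some point of ball $n$, both $|F-b|$ and the least singular value of $DF$ are at most $s$. Yomdin's theorem for $F/H_n$ shows that the bad values have measure at most $CH_n^m\sqrt s$. Take $s_n=c(1+|n|^2)^{-N}$ with $N$ large. The values that are bad for some $(n,s_n)$ then have measure at most $C\sqrt c$. Letting $c\to0$, we see that for almost every $b$ there is a $c>0$ such that $b$ is bad for no $(n,s_n)$. After $c$ is decreased, this is (A2) for the chosen classes.

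For (A3), apply the ordinary Sard theorem to the same maps with $m=3$. For almost every $b$, the set $\{F=b\}$ is empty or is a manifold of dimension $p-3$.

There are finitely many choices of classes. For each of them, the map from proportions to $b$ is a submersion, so null sets pull back to null sets. This proves the proposition. \qed

\end{document}
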